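\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Best constants in moment inequalities of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{moment inequalities; Jensen's inequality; Gram determinant; best constant; triangular law; relative divergence.}
\subjclass{60E15, 26D15, 94A17}

\begin{document}

\begin{abstract}
For a positive random variable $X$ with finite mean, let $\lambda_s=(EX^s-(EX)^s)/s(s-1)$. The determinants $\det[\lambda_{(s_i+s_j)/2}]$, which underlie Simi\'c's moment inequalities, are known to be non-negative. We ask how small they can be. For every size and all real exponents at which $\lambda$ is finite, we give a lower bound in terms of $EX$ and $\lambda_m$, where $m$ is the mean exponent. Its constant is best possible for each choice of distinct exponents. For the exponents $2,4,\dots,2n$, $n\ge2$, and a given variance, the minimum over real laws is attained exactly by the symmetric two-point laws. For the relative divergence of type $s$ and exponents symmetric about $1/2$, we find the exact minimum at each Hellinger distance.
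\end{abstract}

\maketitle

\section{Introduction}

Jensen's inequality compares the moment $EX^s$ of a positive random variable with $(EX)^s$. The gap between the two is measured by
$$
\lambda_s=\lambda_s(X):=\begin{cases}
(EX^s-(EX)^s)/s(s-1), & s\ne0,1;\\
\log EX-E\log X, & s=0;\\
E(X\log X)-EX\log EX, & s=1.
\end{cases}
$$
Unless stated otherwise, $X$ is positive, non-constant and has a finite mean. Then $\lambda_s>0$, and we denote by $I$ the interval on which $\lambda_s<\infty$.

Simi\'c \cite{s07,s08} discovered that $\lambda_s$ is log-convex, so that
$$
\xi(s,t):=\lambda_s\lambda_t-\lambda_{\frac{s+t}2}^2\ge0 .
$$
This fact has since been applied to classical and quantum divergences \cite{sv,bht}. In \cite{s15} he refined it by two inequalities of the third order, recalled in Corollary \ref{c1}, and by the following one of the second order.

\begin{known}[\cite{s15}]\label{tA}
If $s,t,u,v\in I$, then
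$$
\phi(s,t;u,v):=\xi(s,t)\xi(u,v)-\big[\xi(\tfrac{s+u}2,\tfrac{t+v}2)-\xi(\tfrac{s+v}2,\tfrac{t+u}2)\big]^2\ge0 .
$$
\end{known}

Inequalities of every order come from the exponential convexity of Jensen differences, studied by Anwar, Jak\v seti\'c, Pe\v cari\'c and Rehman.

\begin{known}[see \cite{ajpr}]\label{tB}
If $s_1,\dots,s_n\in I$, then
$$
G(s_1,\dots,s_n):=\det\big[\lambda_{\frac{s_i+s_j}2}\big]_{i,j=1}^n\ge0 .
$$
\end{known}

Our question comes from an example in \cite{s15}. To show how close Theorem \ref{tA} is to an equality, Simi\'c evaluates $\phi(2,4;2,6)=\lambda_2G(2,4,6)$ for a two-point law with probabilities $p,q$. In terms of the variance $\sigma^2$, his formula reads
\begin{equation}\label{example}
\phi(2,4;2,6)=\frac{35+11(p-q)^2+17(p-q)^4+(p-q)^6}{5529600\,(pq)^3}\,\sigma^{14}.
\end{equation}
This is small, but it is never below $7\sigma^{14}/17280$. Can another law with the same variance come closer to equality? More generally, \emph{once a single Jensen gap is known, how small can the determinants of higher order be?}

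We answer with the best constant for every $n$ and all real exponents in $I$. In particular, no law does better than \eqref{example} with $p=q$. The earlier results known to us for general $n$ give only the sign of $G$.

\section{Results}

Let $T$ have the triangular density $(1-|t|)_+$. Thus $ET^j=2/((j+1)(j+2))$ for even $j$, and the odd moments vanish. For $n\ge2$ put
$$
N:=\frac{n(n-1)}2,\qquad P_n:=1!\,2!\cdots(n-1)!,\qquad \Delta(x):=\prod_{i<j}(x_j-x_i),
$$
$$
h_n:=\det[ET^{i+j}]_{i,j=0}^{n-1},\qquad \gamma_n:=\frac{h_n}{2^NP_n^2}.
$$
The first values are
$$
\gamma_2=\frac1{12},\qquad\gamma_3=\frac7{34560},\qquad\gamma_4=\frac{19}{2985984000}.
$$
Finally, let $M_s:=\max\{EX^s,(EX)^s\}$. Our main result is the following.

\begin{theorem}\label{t1}
Let $n\ge2$, $s_1,\dots,s_n\in I$ and $m=(s_1+\dots+s_n)/n$. Then
$$
G(s_1,\dots,s_n)\ge\Lambda(s_1,\dots,s_n):=\gamma_n\,\lambda_m^n\Big(\frac{\lambda_m}{M_m}\Big)^{N}\prod_{i<j}(s_i-s_j)^2 .
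$$
The constant $\gamma_n$ is best possible for each fixed choice of distinct exponents. Indeed, if $X_\varepsilon$ takes the values $1\pm\varepsilon$ with equal probabilities, then $G/\Lambda\to1$ for $X=X_\varepsilon$ as $\varepsilon\to0$.
\end{theorem}

To apply this to the inequalities of \cite{s15}, write
$$
b_s(t,u):=\lambda_s\lambda_{\frac{t+u}2}-\lambda_{\frac{s+t}2}\lambda_{\frac{s+u}2}.
$$

\begin{corollary}\label{c1}
For $r,s,t,u,v\in I$ we have
\begin{equation}\label{second}
\xi(s,t)\ge\frac{(s-t)^2}{12}\,\frac{\lambda_m^3}{M_m},\qquad m=\frac{s+t}2,
\end{equation}
$$
\phi(s,t;s,u)\ge\lambda_s\Lambda(s,t,u),
$$
and
\begin{multline*}
\phi(r,s;r,v)\phi(r,v;s,v)-[\xi(r,v)b_s(r,v)+b_r(s,v)b_v(r,s)]^2\\
\ge\Lambda(r,v)\Lambda(r,s,v)^2,
\end{multline*}
\begin{multline*}
\phi(r,s;s,u)\phi(r,s;s,v)-[\xi(r,s)b_s(u,v)-b_s(r,u)b_s(r,v)]^2\\
\ge\lambda_s^2\Lambda(r,s)\Lambda(r,s,u,v).
\end{multline*}
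For distinct exponents, none of the right-hand sides can be multiplied by a constant greater than $1$.
\end{corollary}

With $0$ on the right, the last two inequalities are Theorems 4 and 5 of \cite{s15}. There is also a remainder in Theorem \ref{tA} with all four parameters free.

\begin{theorem}\label{t2}
Let $s,t,u,v\in I$, $m=(s+t+u+v)/4$ and
$$
W:=(s-t)^2(u-v)^2(s+t-u-v)^2 .
$$
If $|s-t|=|u-v|$, then
\begin{equation}\label{four}
\phi(s,t;u,v)\ge\frac7{34560}\,W\,\frac{\lambda_m^7}{M_m^3}.
\end{equation}
Without this condition, \eqref{four} holds with its right-hand side divided by $454$. For every fixed quadruple with $W\ne0$, the ratio of the two sides of \eqref{four} tends to $1$ for $X=X_\varepsilon$ as $\varepsilon\to0$.
\end{theorem}

So for $W\ne0$ the power $\lambda_m^7$ is always the right one. We have not determined the best constant when $|s-t|\ne|u-v|$.

\begin{problem}
Does \eqref{four} hold for all $s,t,u,v\in I$?
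\end{problem}

For integers $s\ge2$ the gap $\lambda_s$ makes sense for laws on the whole line. In this setting the minimum is attained, and the extremal laws can be identified.

\begin{theorem}\label{t3}
Let $n\ge2$, and let $X$ be a real random variable with $EX^{2n}<\infty$ and variance $\sigma^2>0$. Then
$$
\det[\lambda_{i+j}]_{i,j=1}^n\ge2^{-n}h_n\,\sigma^{n(n+1)},
$$
with equality if and only if $X$ takes the values $EX\pm\sigma$ with probability $1/2$ each.
\end{theorem}

For $n=2$ this also follows from Pearson's classical inequality between skewness and kurtosis. For $n=3$ it gives
$$
\phi(2,4;2,6)\ge\frac{7}{17280}\,\sigma^{14}
$$
for every law with a finite sixth moment, which settles the question about \eqref{example}. A second exact minimum is found in Section 4.

\section{Proofs}

Put
$$
L(x):=E(x-X)_+,\qquad R(x):=E(X-x)_+,\qquad k:=\min\{L,R\}.
$$
The function $L$ is non-decreasing, $R$ is non-increasing, and $L(x)-R(x)=x-EX$. Taylor's formula at $EX$ and Tonelli's theorem give the standard representation (cf.\ \cite{kpr})
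\begin{equation}\label{green}
EF(X)-F(EX)=\int F''(x)k(x)\,dx
\end{equation}
for convex $F$ of class $C^2$.

Since $\lambda_s(aX)=a^s\lambda_s(X)$, Theorems \ref{t1} and \ref{t2} are invariant under scaling of $X$. In proving them we assume $EX=1$. Fix $m\in I$ and let
$$
w(y):=e^{(m-1)y}k(e^y),\qquad\kappa:=\max\{0,m(1-m)\}.
$$
The function $w$ is continuous, and $\{w>0\}$ is an open interval. We have $M_m=EX^m+\kappa\lambda_m$, and \eqref{green} with $F''(x)=x^{s-2}$ gives
\begin{equation}\label{laplace}
\lambda_s=\int e^{(s-m)y}w(y)\,dy .
\end{equation}

The proofs rest on the next lemma. It says that $w$ cannot be large at a left point and a right point at once, unless one of the two tails is heavy.

\begin{lemma}[Main Lemma]\label{main}
Let $y_1\le y_2$ be points of $\{w>0\}$, and put $A_1:=\int_{-\infty}^{y_1}w$ and $A_2:=\int_{y_2}^\infty w$. Then
$$
w(y_1)w(y_2)\le\max\{A_1,A_2\}\,EX^m+\kappa A_1A_2\le M_m\max\{A_1,A_2\}.
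$$
\end{lemma}

\begin{proof}
Let $c:=m(m-1)$ and
$$
g(t):=e^{mt}-e^{(m-1)t},\qquad\Gamma(t):=\int_0^tg .
$$
Since $g(t)$ has the sign of $t$, we have $\Gamma\ge0$. These functions satisfy the addition formula
\begin{equation}\label{addition}
\Gamma(a+b)=\Gamma(a)+\Gamma(b)-c\,\Gamma(a)\Gamma(b)+g(a)g(b).
\end{equation}
Indeed, put $Q(t):=1-c\Gamma(t)=me^{(m-1)t}-(m-1)e^{mt}$. Multiplying out shows that $Q(a+b)=Q(a)Q(b)-cg(a)g(b)$. This proves \eqref{addition} for $c\ne0$, and the case $c=0$ follows by continuity in $m$.

Define a measure $\nu$ on $\mathbb R$, of total mass $EX^m$, by $\nu(A):=E[X^m\mathbf 1_{\{\log X\in A\}}]$. Then $w=\min\{w_1,w_2\}$, where
\begin{align*}
w_1(y)&:=e^{(m-1)y}L(e^y)=\int_{z<y}g(y-z)\,\nu(dz),\\
w_2(y)&:=e^{(m-1)y}R(e^y)=-\int_{z>y}g(y-z)\,\nu(dz).
\end{align*}
Put $\theta_i:=w(y_i)/w_i(y_i)\in(0,1]$. For $x\le x_1:=e^{y_1}$ we have $\theta_1L(x)\le L(x)$, and also
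$$
\theta_1L(x)\le\theta_1L(x_1)=k(x_1)\le R(x_1)\le R(x).
$$
Hence $\theta_1w_1\le w$ on $(-\infty,y_1]$. In the same way $\theta_2w_2\le w$ on $[y_2,\infty)$.

Let $\nu_1$ be the restriction of $\theta_1\nu$ to $(-\infty,y_1)$, and $\nu_2$ that of $\theta_2\nu$ to $(y_2,\infty)$. Their masses satisfy $|\nu_1|+|\nu_2|\le EX^m$, and
$$
\int g(y_1-z)\,\nu_1(dz)=w(y_1),\qquad\int g(y_2-z)\,\nu_2(dz)=-w(y_2).
$$
Set $A_i':=\int\Gamma(y_i-z)\,\nu_i(dz)$. By Tonelli's theorem,
$$
A_1'=\int_{-\infty}^{y_1}\theta_1w_1\le A_1,\qquad A_2'=\int_{y_2}^\infty\theta_2w_2\le A_2 .
$$
Now take $a=y_1-z_1$ and $b=y_2-z_2$ in \eqref{addition}, and integrate with respect to $\nu_1(dz_1)\nu_2(dz_2)$. The left-hand side is non-negative, so
\begin{align*}
w(y_1)w(y_2)&\le|\nu_2|A_1'+|\nu_1|A_2'-cA_1'A_2'\\
&\le\max\{A_1,A_2\}\,EX^m+\kappa A_1A_2 .
\end{align*}
The second inequality of the lemma follows from $\min\{A_1,A_2\}\le\int w=\lambda_m$.
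\end{proof}

Let $Y:(0,1)\to\mathbb R$ be the quantile function of the density $w/\lambda_m$. We also regard $Y$ as a random variable on $(0,1)$. It is of class $C^1$, with $Y'=\lambda_m/w(Y)$. We realize $T$ in the same way:
$$
T(\omega)=\sqrt{2\omega}-1=-T(1-\omega),\qquad 0<\omega\le\tfrac12 .
$$
Put $\ell:=(2\lambda_m/M_m)^{1/2}$. For $0<\omega\le\frac12$, Lemma \ref{main} with $A_1=A_2=\lambda_m\omega$ gives
\begin{equation}\label{quantile}
Y'(\omega)Y'(1-\omega)\ge\frac{\lambda_m}{\omega(EX^m+\kappa\lambda_m\omega)}\ge\frac{\lambda_m}{\omega M_m}=\ell^2T'(\omega)^2 .
\end{equation}
By symmetry, the inequality between the outer terms holds on all of $(0,1)$.

To pass from \eqref{quantile} to determinants we use two classical identities. The first is Andr\'eief's: for $f_1,\dots,f_n\in L^2(0,1)$,
\begin{equation}\label{andreief}
\det\Big[\int_0^1f_if_j\Big]=\frac1{n!}\int_{(0,1)^n}\big(\det[f_i(\omega_j)]\big)^2d\omega .
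\end{equation}
The second is the Harish-Chandra--Itzykson--Zuber formula \cite{hc,iz}: for $a,y\in\mathbb R^n$,
\begin{equation}\label{hciz}
\det[e^{a_iy_j}]=\frac{\Delta(a)\Delta(y)}{P_n}\,\Phi_a(y),\qquad
\Phi_a(y):=\int e^{\sum_{i,j}a_iy_j|U_{ij}|^2}dU,
\end{equation}
where $dU$ is the Haar probability measure on the unitary $n\times n$ matrices. Its use for estimating generalized Vandermonde determinants is known; see Khare and Tao \cite{kt}.

Suppose that $\sum a_i=0$. The integral shows that $\Phi_a$ is symmetric and log-convex, hence convex. It is also unchanged when a constant is added to all the $y_j$. It follows that
\begin{equation}\label{schur}
\Phi_a(y)\ge\Phi_a(z)\quad\text{if $z_j$ and $y_j-z_j$ are non-decreasing in $j$.}
\end{equation}
Indeed, we may assume $\sum y_j=\sum z_j$. Then $y$ majorizes $z$, so $z$ is a convex combination of permutations of $y$. Taking $z=0$ and using symmetry, we get $\Phi_a\ge1$.

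For a function $Y$ on $(0,1)$ and $\omega\in(0,1)^n$, write $Y(\omega)=(Y(\omega_1),\dots,Y(\omega_n))$ and
$$
J_a(Y):=\int_{(0,1)^n}\Delta(Y(\omega))^2\,\Phi_a(Y(\omega))^2\,d\omega .
$$
By \eqref{andreief}, $J_0(Y)=n!\det[EY^{i+j}]_{i,j=0}^{n-1}$ when these moments exist. In particular, $J_0(\ell T)=n!\,h_n\ell^{2N}$.

The hypothesis of the next lemma is a symmetrized form of the condition $Y'\ge Z'$, which defines the dispersive order \cite{ss}.

\begin{lemma}\label{compare}
Let $Y,Z\in C^1(0,1)$ have positive derivatives. Put $\widetilde Y(\omega):=-Y(1-\omega)$, and suppose that $Y'\widetilde Y'\ge(Z')^2$. If $n\ge2$ and $\sum a_i=0$, then
$$
J_a(Y)J_a(\widetilde Y)\ge J_a(Z)^2 .
$$
In particular $J_0(Y)\ge J_0(Z)$. If $J_0(Y)=J_0(Z)<\infty$, then $Y-Z$ is constant.
\end{lemma}

\begin{proof}
For $0<\alpha<\beta<1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pair}
\int_\alpha^\beta Y'\int_\alpha^\beta\widetilde Y'\ge\Big(\int_\alpha^\beta\sqrt{Y'\widetilde Y'}\Big)^2\ge\Big(\int_\alpha^\beta Z'\Big)^2 .
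\end{equation}
Multiplying over all pairs of coordinates of $\omega$, we get
\begin{equation}\label{vand}
\Delta(Y(\omega))\Delta(\widetilde Y(\omega))\ge\Delta(Z(\omega))^2 .
\end{equation}
Also $(Y'+\widetilde Y')/2\ge Z'$. So log-convexity and \eqref{schur}, applied after ordering the coordinates of $\omega$, give
$$
\Phi_a(Y(\omega))\Phi_a(\widetilde Y(\omega))\ge\Phi_a\Big(\frac{Y(\omega)+\widetilde Y(\omega)}2\Big)^2\ge\Phi_a(Z(\omega))^2 .
$$
Multiply this by \eqref{vand}, integrate, and use the Cauchy--Schwarz inequality again. This proves the first assertion. The second follows because $J_0(\widetilde Y)=J_0(Y)$.

If $J_0(Y)=J_0(Z)<\infty$, then by continuity \eqref{vand} is an equality everywhere. Hence both inequalities in \eqref{pair} are equalities for all $\alpha<\beta$. Thus $Y'\widetilde Y'=(Z')^2$, and $Y'/\widetilde Y'$ is constant. Its value at $1/2$ is $1$, so $Y'=Z'$.
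\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
If two exponents coincide, both sides vanish. Otherwise put $a_i:=(s_i-m)/2$, so that $\sum a_i=0$. By \eqref{laplace},
$$
\lambda_{\frac{s_i+s_j}2}=\lambda_m\int_0^1e^{a_iY}e^{a_jY}.
$$
Therefore \eqref{andreief} and \eqref{hciz} yield
\begin{equation}\label{gram}
G(s_1,\dots,s_n)=\frac{\Delta(s)^2\lambda_m^n}{4^NP_n^2\,n!}\,J_a(Y).
\end{equation}
From $\Phi_a\ge1$, \eqref{quantile} and Lemma \ref{compare}, we obtain
\begin{equation}\label{chain}
J_a(Y)\ge J_0(Y)\ge J_0(\ell T)=n!\,h_n\Big(\frac{2\lambda_m}{M_m}\Big)^N ,
\end{equation}
which proves the inequality.

For $X=X_\varepsilon$ we have $k(x)=\frac12(\varepsilon-|x-1|)_+$. Hence $\lambda_m\sim\varepsilon^2/2$, $M_m\to1$ and $\ell\sim\varepsilon$. The density of $Y/\varepsilon$ is $\varepsilon w(\varepsilon t)/\lambda_m$. It vanishes outside $[-2,2]$ for small $\varepsilon$, and tends uniformly to $(1-|t|)_+$. Thus $\Phi_a(Y(\omega))\to1$ uniformly, and $J_0(Y)\sim\varepsilon^{2N}J_0(T)$. All the terms of \eqref{chain} are therefore asymptotically equal.
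\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Inequality \eqref{second} is the case $n=2$ of Theorem \ref{t1}. For a symmetric $3\times3$ matrix $C$, Sylvester's identity reads
\begin{multline*}
(C_{11}C_{22}-C_{12}^2)(C_{11}C_{33}-C_{13}^2)-(C_{11}C_{23}-C_{12}C_{13})^2\\
=C_{11}\det C .
\end{multline*}
We apply it to three matrices.

The first is the matrix of $G(s,t,u)$. The second is the adjugate of the matrix of $G(s,r,v)$. It has determinant $G(r,s,v)^2$, diagonal entries $\xi(r,v),\xi(s,v),\xi(r,s)$, and
$$
C_{12}=-b_v(r,s),\qquad C_{13}=-b_r(s,v),\qquad C_{23}=-b_s(r,v).
$$
The third is $[b_s(x,y)]$, with $x,y$ running through $r,u,v$. It is $\lambda_s$ times the Schur complement of the entry $\lambda_s$ in the matrix of $G(s,r,u,v)$. Its determinant is therefore $\lambda_s^2G(r,s,u,v)$.

It follows that the three remaining left-hand sides are, in order,
$$
\lambda_sG(s,t,u),\qquad G(r,v)G(r,s,v)^2,\qquad\lambda_s^2G(r,s)G(r,s,u,v).
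$$
Now apply Theorem \ref{t1} to each determinant. The bounds are best possible because the same family $X_\varepsilon$ is asymptotically extremal for every factor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Theorem \ref{tA} we may assume $W\ne0$, and by symmetry that $s<t$ and $u<v$. Then $m$ is interior to $I$, so $Y$ has moments of all orders. Let $Y_1,Y_2$ be independent copies of $Y$, and put
$$
S:=Y_1+Y_2,\qquad D:=Y_1-Y_2,
$$
$$
\alpha:=\frac{t-s}4,\qquad\beta:=\frac{v-u}4,\qquad\tau:=\frac{s+t-u-v}4,
$$
$$
\rho:=\sinh(\alpha D)\sinh(\beta D),\qquad\eta:=\tau S+\log\frac{\sinh(\alpha D)}{\sinh(\beta D)} .
$$
By \eqref{laplace} and symmetrization in $Y_1,Y_2$,
$$
\xi(s,t)=\lambda_m^2E[e^{\tau S}(\cosh2\alpha D-1)]=2\lambda_m^2E[\rho e^\eta].
$$
In the same way $\xi(u,v)=2\lambda_m^2E[\rho e^{-\eta}]$. The bracket in the definition of $\phi$ equals
$$
\lambda_m^2E[\cosh(\alpha+\beta)D-\cosh(\alpha-\beta)D]=2\lambda_m^2E\rho .
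$$
Let $(\rho',\eta',D')$ be an independent copy of $(\rho,\eta,D)$. Since $\rho\ge\alpha\beta D^2$ and $\cosh x-1\ge x^2/2$, we get
\begin{align}
\phi(s,t;u,v)&=4\lambda_m^4E[\rho\rho'(\cosh(\eta-\eta')-1)]\label{phiexact}\\
&\ge2\lambda_m^4\alpha^2\beta^2E[D^2D'^2(\eta-\eta')^2]=\frac{W\lambda_m^4}{1024}\,\Theta,\notag
\end{align}
where
$$
\Theta:=ED^2\cdot\min_{x\in\mathbb R}E[D^2(\eta/\tau-x)^2].
$$

If $\alpha=\beta$, then $\eta/\tau=S$. Since $DS=Y_1^2-Y_2^2$, the second inequality in \eqref{chain} with $n=3$ gives
\begin{align*}
\Theta&=ED^2\,E[D^2S^2]-(E[D^2S])^2\\
&=4\det[EY^{i+j}]_{i,j=0}^2\ge32h_3(\lambda_m/M_m)^3 .
\end{align*}
This proves \eqref{four}, because $h_3/32=\gamma_3$.

In general, $\eta/\tau-S$ is a function of $D$. By Lemma \ref{main} with $y_1=y_2$, the density of $Y$ is at most $C:=(M_m/\lambda_m)^{1/2}$. So the density $f$ of $D$ is at most $C$, and the density of $(S,D)$ is at most $C^2/2$. A law with density at most $A$ has variance at least $1/(12A^2)$. Hence the conditional variance of $S$, given $D=x$, is at least $f(x)^2/(3C^4)$. Consequently
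$$
\Theta\ge\frac1{3C^4}\int x^2f\int x^2f^3\ge\frac1{3C^4}\Big(\int x^2f^2\Big)^2 .
$$
With $x_0:=1/(6C)$, we have
$$
\frac23\le\int_{|x|>x_0}f\le\Big(\frac2{x_0}\int x^2f^2\Big)^{1/2}.
$$
Thus $\int x^2f^2\ge1/(27C)$, and $\Theta\ge(\lambda_m/M_m)^3/2187$. The second assertion follows, since $1024\cdot2187\,\gamma_3=453.6$.

Finally, let $X=X_\varepsilon$. Uniformly, $Y=O(\varepsilon)$, $\rho=\alpha\beta D^2(1+O(\varepsilon^2))$ and $\eta=\tau S+\log(\alpha/\beta)+O(\varepsilon^2)$. Also $Y/\varepsilon$ converges in law to $T$. So \eqref{phiexact} and the computation made for $\alpha=\beta$ give
$$
\phi(s,t;u,v)\sim\frac{W\lambda_m^4}{1024}\cdot4h_3\varepsilon^6\sim\gamma_3W\frac{\lambda_m^7}{M_m^3},
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Formula \eqref{green} holds on the whole line and gives $\lambda_j=\int x^{j-2}k(x)\,dx$ for $2\le j\le2n$. For odd $j$, Fubini's theorem applies because $|x|^{j-2}\le1+x^{2n-2}$. In this proof, let $Y$ be the quantile function of the density $k/\lambda_2$, where $\lambda_2=\sigma^2/2$. Then
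$$
\det[\lambda_{i+j}]_{i,j=1}^n=\lambda_2^nJ_0(Y)/n! .
$$

Put $p:=P(X<EX)$ and $q:=P(X>EX)$. The function $k$ is non-negative and Lipschitz, with $-q\le k'\le p$ almost everywhere. Therefore
$$
\int_{-\infty}^{x}k\ge\frac{k(x)^2}{2p},\qquad\int_x^\infty k\ge\frac{k(x)^2}{2q}.
$$
For $0<\omega\le\frac12$ it follows that
$$
k(Y(\omega))\,k(Y(1-\omega))\le2\sqrt{pq}\,\lambda_2\omega\le\lambda_2\omega .
$$
Hence $Y'\widetilde Y'\ge\sigma^2(T')^2$, and Lemma \ref{compare} with $Z=\sigma T$ proves the inequality.

By the same lemma, equality holds exactly when $Y-\sigma T$ is constant, that is, when $k(x)=\frac12(\sigma-|x-x_0|)_+$ for some $x_0$. The distributional derivative $k''$ is the law of $X$ minus the unit mass at $EX$. So this happens exactly when $x_0=EX$ and $X=x_0\pm\sigma$ with equal probabilities.
\end{proof}

\section{Applications in Information Theory}

Let $p\ne q$ be probability distributions with positive masses on a finite set. Let $X$ take the value $p_i/q_i$ with probability $q_i$. Then $EX=1$, and $\lambda_s$ is the relative divergence of type $s$,
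$$
K_s(p\|q):=\frac{\sum p_i^sq_i^{1-s}-1}{s(s-1)}=K_{1-s}(q\|p).
$$
Its limit at $s=1$ is the Kullback--Leibler divergence $K(p\|q)$. Also $K_{1/2}=2H^2=4(1-B)$, where $H^2=\sum(\sqrt{p_i}-\sqrt{q_i})^2$ is the squared Hellinger distance and $B=\sum\sqrt{p_iq_i}$ is the Bhattacharyya coefficient. Write $G_{p,q}$ for the determinant $G$ of this $X$, and put $V:=\sum|p_i-q_i|$.

Our first application is a Pinsker inequality of every order, together with a sharp form of the log-convexity of $K_s$.

\begin{theorem}\label{t4}
Let $n\ge2$, and let $s_1,\dots,s_n$ be distinct real numbers with mean $m\in[0,1]$. Then
\begin{align*}
G_{p,q}(s_1,\dots,s_n)&\ge\gamma_n\Delta(s)^2K_m(p\|q)^{n(n+1)/2}\\
&\ge\gamma_n\Delta(s)^2(V^2/2)^{n(n+1)/2},
\end{align*}
and $\gamma_n$ is best possible in both lower bounds. Moreover,
\begin{equation}\label{curv}
\frac{d^2}{ds^2}\log K_s(p\|q)\ge\frac13K_s(p\|q),\qquad0\le s\le1 .
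\end{equation}
The constant $1/3$ is best possible at each such $s$. At any $s\notin[0,1]$, no positive constant in its place works for all $p,q$.
\end{theorem}

\begin{proof}
For $m\in[0,1]$ we have $M_m=1$, so the first bound is Theorem \ref{t1}. The second follows from $K_m\ge V^2/2$. This is Pinsker's inequality for $m=0,1$, and it holds for all $m\in[-1,2]$ by \cite{g10}. Dividing \eqref{second} by $(s-t)^2$ and letting $s,t\to m$ with fixed midpoint gives \eqref{curv}.

For $q=(\frac12,\frac12)$ and $p=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$, we have $X=X_\varepsilon$ and $K_m\sim\varepsilon^2/2=V^2/2$. By \eqref{laplace}, the left-hand side of \eqref{curv} at $s=m$ is the variance of $Y$, which is asymptotic to $\varepsilon^2/6$. Hence all the constants are best possible.

Now let $s>1$, $p=(\frac12,\frac12)$, $q=(\varepsilon,1-\varepsilon)$, and let $\varepsilon\to0$. Uniformly for complex $z$ near $s$,
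$$
K_z(p\|q)=\frac{2^{-z}\varepsilon^{1-z}}{z(z-1)}(1+o(1)).
$$
Thus the left-hand side of \eqref{curv} tends to $s^{-2}+(s-1)^{-2}$, while $K_s\to\infty$. For $s<0$, exchange $p$ and $q$.
\end{proof}

When the mean exponent is $1/2$, the Main Lemma gives the exact minimum at every Hellinger distance. Put
$$
\delta:=\sqrt{1-B^2},\qquad b:=\log\frac{1+\delta}{1-\delta},
$$
$$
p^*:=\Big(\frac{1+\delta}2,\frac{1-\delta}2\Big),\qquad q^*:=\Big(\frac{1-\delta}2,\frac{1+\delta}2\Big).
$$
The pair $p^*,q^*$ has the same Hellinger distance as the pair $p,q$.

\begin{theorem}\label{t5}
If $n\ge2$ and the real numbers $s_1,\dots,s_n$ have mean $1/2$, then
$$
G_{p,q}(s_1,\dots,s_n)\,G_{q,p}(s_1,\dots,s_n)\ge G_{p^*,q^*}(s_1,\dots,s_n)^2 .
$$
If the exponents are symmetric about $1/2$, then
$$
G_{p,q}(s_1,\dots,s_n)\ge G_{p^*,q^*}(s_1,\dots,s_n).
$$
Both are equalities for $(p,q)=(p^*,q^*)$.
\end{theorem}

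\begin{proof}
Take $m=1/2$, so that $EX^m=B$, $\kappa=1/4$ and $\lambda_m=4(1-B)$ for both pairs. Let $Y$ and $Z$ be the quantile functions of $w/\lambda_m$ for $(p,q)$ and $(p^*,q^*)$, respectively.

For $(p^*,q^*)$, the measure $\nu$ in the proof of Lemma \ref{main} has mass $B/2$ at each of the points $\pm b$, and $g(t)=2\sinh(t/2)$. Hence
$$
w(y)=B\sinh\frac{b-|y|}2,\qquad|y|<b .
$$
The integral of $w$ over $(|y|,\infty)$ is $A=2B(\cosh\frac{b-|y|}2-1)$, so $w(y)^2=BA+A^2/4$. Thus $Z'(\omega)=Z'(1-\omega)$, and the first inequality in \eqref{quantile} is an equality for $Z$. Applied to $Y$, the same inequality now says that $Y'\widetilde Y'\ge(Z')^2$.

Next,
$$
K_s(q\|p)=K_{1-s}(p\|q)=\lambda_{1/2}\int_0^1e^{(s-1/2)\widetilde Y}.
$$
So $G_{q,p}$ is given by \eqref{gram} with $\widetilde Y$ in place of $Y$, and the first assertion follows from Lemma \ref{compare}. For symmetric exponents, $G_{q,p}=G_{p,q}$, which gives the second. The statement on equality holds because $K_s(p^*\|q^*)=K_s(q^*\|p^*)$.
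\end{proof}

The choice $n=2$, with exponents $s$ and $1-s$, gives the best possible form of the bound $K_s(p\|q)K_s(q\|p)\ge4H^4$ of \cite[Theorem 7]{s15}.

\begin{corollary}\label{c2}
For every real $s\ne0,1$,
$$
\sqrt{K_s(p\|q)K_s(q\|p)}\ge\frac{B\cosh((s-\frac12)b)-1}{s(s-1)},
$$
and
\begin{equation}\label{kl}
\sqrt{K(p\|q)K(q\|p)}\ge\delta\log\frac{1+\delta}{1-\delta},\qquad\delta=\sqrt{1-B^2}.
\end{equation}
These bounds are attained for every $B\in(0,1)$.
\end{corollary}

\begin{proof}
The term $K_{1/2}^2$ is the same on both sides of $G_{p,q}(s,1-s)\ge G_{p^*,q^*}(s,1-s)$. The stated bounds are the values of $K_s(p^*\|q^*)$.
\end{proof}

Bounds of the shape \eqref{kl} were known for the \emph{arithmetic} mean of the two divergences. The bound of Gilardoni \cite{g06} (see also \cite{sa}) has $V/2$ in place of $\delta$. That of Nishiyama \cite{n} has $\sqrt d$, where $d=\frac12\sum(p_i-q_i)^2/(p_i+q_i)$. We have $V/2\le\sqrt d$ by the Cauchy--Schwarz inequality, and $\sqrt d\le\delta$ by \cite[(28)]{n}. Hence \eqref{kl} implies both of these bounds and shows that they remain true for the geometric mean.

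\end{document}
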